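# Two-Sided Loss Bounds in Prediction with Expert Advice for General Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter and Poland bounded the loss of Follow the Perturbed Leader (FPL) from both sides for finitely many equally weighted experts, and asked whether the lower bound extends to general weights. We show that it does not, and determine what holds instead. For countably many experts and prescribed anytime regret bounds, we find, up to constants, the least possible distance between an upper and a lower loss bound stated in terms of the experts' total losses. For regret $\text{complexity}^\alpha\sqrt T$ this distance is $T^{2\alpha/(4\alpha-1)}$. No algorithm does better, and a perturbed leader attains it. For $\alpha=1$ it is $T^{2/3}$, against $\sqrt T$ with a known horizon. For $\alpha=\frac12$ it is linear. An algorithm that uses only the time and the cumulative losses must sometimes beat every expert by a margin of the same order. For many equally weighted experts we find the exact trade-off between this margin and the regret.

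**Keywords.** Prediction with Expert Advice, Follow the Perturbed Leader, general weights, adaptive learning rate, best-case bounds, negative regret.

## 1 Introduction

A regret bound limits how much worse than the best expert a master algorithm can be. Many masters also cannot be much better. Hutter and Poland [HP04] proved this for the FPL algorithm of [KV03]. With $n$ equally weighted experts and a decreasing learning rate $\varepsilon_t$, its expected loss $\ell_{1:T}$ and the best expert's loss $s^{min}_{1:T}$ satisfy

$$\ell_{1:T}\ \ge\ s^{min}_{1:T}-\frac{\ln n}{\varepsilon_T}.\tag{1}$$

Their upper bounds also cover countably many experts with complexities $k^i$. The regret is $O(k^i\sqrt T)$ for FPL and $O(\sqrt{k^iT})$ for a hierarchy of FPLs. They asked whether (1) extends to expert-dependent complexities. They also conjectured that expert-dependent learning rates could replace the hierarchy.

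Inequalities like (1) are now called best-case bounds. Gofer and Mansour [GM16] showed that a fixed regularizer gives nonnegative regret. Blum et al. [BGLS18] used two-sided bounds to preserve equal error rates across groups. The closest work to ours is by Guzmán, Mehta and Mortazavi [GMM21], who treat time-varying regularizers. They place the regret of anytime Hedge between $-\frac12\sqrt{T\ln n}$ and $\sqrt{T\ln n}$, and show that the order of the lower bound is right for that algorithm when $n=2$. These bounds are vacuous for infinite classes, and they leave open what other anytime masters can achieve.

We study two quantities. The *gain* of a master is the largest margin by which it can beat all experts. Its *width* is the least distance between an upper and a lower bound on its loss, when both are arbitrary functions of the experts' total losses. We call a master *cumulative* if it uses only the time and the experts' cumulative losses. Our results are as follows.

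- **General weights.** We determine the optimal width for prescribed regret bounds $r_i\sqrt T$, up to constants, among all masters. The same expression gives the optimal gain among cumulative masters. In particular, a cumulative master with regret $O(\sqrt{k^iT})$ has linear gain. So no such master can deliver both improvements sought in [HP04].
- **Uniform weights.** Measure regret $a$ and gain $b$ in units of $\sqrt{\frac12T\ln n}$. As $T$ and then $n$ grow, cumulative masters attain exactly the pairs with $a\ge1$ and $b\ge a-\sqrt{a^2-1}$. Minimax regret therefore forces an equally large gain.
- **Masters that remember their own loss.** A new self-confident learning rate gives FPL zero gain for arbitrary weights. Hence the lower bounds on gain need the restriction to cumulative masters.

Section 2 fixes notation and Section 3 gives a counterexample for FPL itself. Sections 4 and 5 prove the general lower and upper bounds, which Section 6 combines. Section 7 treats uniform weights and Section 8 the self-confident rate. Section 9 discusses the results.

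## 2 Setup & Notation

**Setup.** There are $n\le\infty$ experts. In round $t$ the master chooses a probability vector $w_t$ as a function of the earlier losses. It then sees $s_t\in[0,1]^n$ and suffers $\ell_t=\sum_iw_t^is_t^i$. Loss sequences are fixed in advance, so this also describes the expected loss of any randomized master. We write $s_{1:t}=s_1+\dots+s_t$ and $s_{<t}=s_{1:t-1}$, and likewise for $\ell$. Further, $s^{min}=\inf_is^i$ and $x_+=\max\{x,0\}$. The regret on a given sequence is $\rho_T=\ell_{1:T}-s^{min}_{1:T}$.

**Regret, gain and width.** With suprema over loss sequences, and primes referring to a second sequence, let

$$R^i(T)=\sup\{\ell_{1:T}-s^i_{1:T}\},\qquad G(T)=\sup\{-\rho_T\},$$

$$W(T)=\sup\{\ell_{1:T}-\ell'_{1:T}\ :\ s_{1:T}=s'_{1:T}\}.$$

All three are nonnegative. They are nondecreasing, since rounds of zero loss can be appended. The width $W(T)$ is the least number for which some function $\Lambda_T$ satisfies

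$$\Lambda_T(s_{1:T})\le\ell_{1:T}\le\Lambda_T(s_{1:T})+W(T)\quad\text{on all sequences.}$$

**Perturbed leaders.** Complexities satisfy $\sum_ie^{-k^i}\le1$. Except in Section 7, the $q^i$ are independent standard exponential variables. By the union bound, $Q=\sup_i(q^i-k^i)_+$ satisfies

$$P[Q>x]\le e^{-x}\quad(x\ge0),\qquad E[Q]\le1.$$

The FPL of [HP04] follows the expert $I_t$ that minimizes $s^i_{<t}+(k^i-q^i)/\varepsilon_t$.

**Cumulative masters.** A master is *cumulative* if $w_t$ is a function of $t$ and $s_{<t}$. This covers every perturbed or regularized leader whose perturbation law, regularizer and learning rates depend on the expert, on $t$ and on $s_{<t}$ in any way.

**Regret allowances.** In Sections 4–6 we take $n=\infty$ and

$$k^i=2\ln(i+1),\qquad 0<r_1\le r_2\le\dots,\qquad r_i^2\ge k^i.\tag{2}$$

Other weights reduce to this case. If $r_i^2\ge\max\{1,k^i\}$ for some admissible complexities, then $r_i^2\ge\max\{1,\ln i\}$ after sorting, and doubling the $r_i$ gives (2).

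For $T\ge r_2^4$ define

$$\Gamma(T)=\max_{i:\ r_i^2\le T}\ \min\Big\{\sqrt{Tk^i},\ \frac{Tk^i}{r_i^2}\Big\}.$$

The $i$-th term equals $\sqrt{Tk^i}$ once $T\ge r_i^4$. Hence the maximum is attained at some $i\ge2$, we have $\Gamma(T)\ge\sqrt T$, and $\Gamma(T)/\sqrt T\to\infty$.

## 3 FPL below the Best Expert in Hindsight

The penalty $k^i\sqrt t$ grows with time. It can make FPL abandon a complex expert just before that expert starts to fail.

**Theorem 1 (FPL has linear gain).** *Let $n=\infty$ and $\varepsilon_t=1/\sqrt t$, with arbitrary complexities. For each $\lambda\ge2$ there are binary loss sequences of lengths $T\to\infty$ on which expert 1 is a best expert and*

$$s^{min}_{1:T}=(1+o(1))\frac T{\lambda+1},\qquad \ell_{1:T}\le(1+o(1))\frac{s^{min}_{1:T}}\lambda.$$

**Proof.** Choose $j\ne1$ with $K=k^j$ large. Let $L=\lceil\lambda K^2\rceil$, $M=\lceil L^2/K^2\rceil\ge2L$ and $T=L+M$. Expert 1 loses in the first $L$ rounds only, expert $j$ in the last $L$ rounds only, and all others always. Then $s^{min}_{1:T}=L$.

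For any experts $i,i'$, the event $I_t=i$ forces $q^i\ge k^i-k^{i'}+(s^i_{<t}-s^{i'}_{<t})/\sqrt t$. Therefore

$$P[I_t=i]\le\exp\big(k^{i'}-k^i-(s^i_{<t}-s^{i'}_{<t})/\sqrt t\big).$$

FPL can incur loss in three ways.

(a) In a round $t\le M$ it follows an expert that has lost in every round. Taking $i'=j$ and summing over $i$ bounds the probability by $\min\{1,e^{K+1-\sqrt t}\}$. The integral of this over $t\ge0$ is $K^2+O(K)$.

(b) It does the same in a round $t>M$. Such an expert trails $j$ by $M$, and $M/\sqrt t\ge\sqrt{2M/3}\ge1.6K$. These rounds contribute at most $Le^{-0.6K}=O(1)$.

(c) It follows $j$ in a round $t=M+1+u$ with $u\ge0$. Take $i'=1$. Since $L/\sqrt t\le K$, the probability is at most $\exp(k^1-u/\sqrt T)$. The sum over $u$ is $O(\sqrt T)=O(K)$.

Thus $\ell_{1:T}\le K^2+O(K)$, while $L\sim\lambda K^2$ and $T\sim\lambda(\lambda+1)K^2$. ∎

For $\lambda=2$ the gain is about $T/6$. So (1) fails if $\ln n$ is replaced by any constant depending on the weights and on the complexity of the simplest best expert.

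## 4 Width and Gain bounded from Below

Let $D(s)=\sup_is^i-s^{min}$ be the *spread* of $s$. We use two operations on loss sequences.

**Shortcuts.** Let $s$ have integer components in $[0,T]$. The *shortcut* to $s$ is the following binary sequence with length $T$ and total $s$. In round $t\le D(s)$, expert $i$ loses 1 exactly if $s^i-s^{min}\ge t$. In the next $s^{min}$ rounds all experts lose 1. All remaining losses are zero.

The regret along the shortcut is constant from time $D(s)$ on. Call this value $\rho^*(s)$. It does not depend on $T$, and it is unchanged when a constant is added to all components of $s$. Clearly

$$\rho^*(s)\le R^j(D(s))\quad\text{whenever }s^j=s^{min}.\tag{3}$$

This is where an anytime guarantee constrains the master: its regret bound applies already at the early time $D(s)$.

**Levelling.** A sequence with total $s$ is *levelled* by appending $\lceil D(s)\rceil$ rounds. In each of them, every expert loses the smaller of 1 and its remaining distance to $\sup_js^j$. Afterwards all experts are tied.

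**Lemma 2 (Width bounded by gain).** *For a cumulative master, levelling two sequences of the same length and total leaves the difference of their regrets unchanged. In particular, $W(T)\le R^1(2T)+G(2T)$.*

**Proof.** During the appended rounds, both sequences have the same time, cumulative losses and current losses. So the master suffers the same losses on both. At the final tie, which occurs by time $2T$, each regret lies in $[-G(2T),R^1(2T)]$. ∎

The next proof alternates random blocks with shortcuts. Each block adds regret in expectation. Replacing the history by a shortcut frees time for another block, and changes the regret by at most the width.

**Theorem 3 (Lower bound for general weights).** *Assume (2), and let a master satisfy $R^i(t)\le r_i\sqrt t$ for all $i$ and $t$.*

*(i) For all $T\ge r_2^4$ we have $W(200T)\ge\Gamma(T)/45$.*

*(ii) If the master is cumulative, then $G(400T)\ge\Gamma(T)/50$ for all sufficiently large $T$.*

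**Proof.** (i) Let $i\ge2$ attain the maximum in $\Gamma(T)$. Put

$$r=r_i,\qquad d=\lfloor\log_2i\rfloor,\qquad m=d\lfloor100T/d\rfloor,\qquad W=W(200T).$$

Then $k^i/3\le d\le k^i\le r^2\le T$ and $99T\le m\le100T$.

Label the first $2^d$ experts by the $d$-bit strings, and let all other experts copy expert 1. A *block* has $m$ rounds, $m/d$ for each bit position. In a round for position $\nu$ we toss a fair coin. Experts whose $\nu$-th bit differs from the coin lose 1, and the others lose 0. After any history, the master's expected loss in a block is $m/2$.

Let $x_j$ be the total loss vector of the first $j$ blocks in an independent sequence of blocks, and let $D_j=D(x_j)$. Then

$$D_j=\sum_{\nu=1}^d|Y_j^\nu|,\qquad x_j^{min}=\tfrac12(jm-D_j),$$

where each $Y^\nu_j$ is a sum of $jm/d$ independent signs. One of the first $2^d\le i$ experts is best, so (3) gives $\rho^*(x_j)\le r\sqrt{D_j}$.

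Condition on the first $j$ blocks, and suppose $D_j\le100T$. Play the first $D_j$ rounds of the shortcut to $x_j$, then block $j+1$, then zeros up to time $200T$. This sequence has conditional expected regret

$$\rho^*(x_j)+\tfrac m2-E[x^{min}_{j+1}-x^{min}_j]=\rho^*(x_j)+\tfrac12E[D_{j+1}-D_j].$$

The shortcut to the same total has regret $\rho^*(x_{j+1})$, and the two regrets differ by at most $W$. Hence $U_j=\frac12D_j-\rho^*(x_j)$ increases by at most $W$ in conditional expectation whenever $D_j\le100T$.

Let $N\ge1$ be the least integer with $v:=\sqrt{Nmd}\ge64r^2$. Then

$$v\le\max\{\sqrt{md},\,91r^2\}\le100T.$$

Let $\tau$ be the smaller of $N$ and the first $j$ with $D_j>100T$. Summing the increments from $U_0=0$ and using Jensen's inequality gives

$$NW\ \ge\ E[U_\tau]\ \ge\ \tfrac12E[D_\tau]-r\sqrt{E[D_\tau]}.\tag{4}$$

A sum $Y$ of $h$ independent signs has $E[Y^4]\le3h^2$, so $E|Y|\ge\sqrt{h/3}$ by Hölder's inequality. Thus $E[D_N]\ge v/\sqrt3$. By Cauchy–Schwarz, $E[D_N^2]\le v^2$. Moreover,

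$$D_\tau\ge\min\{D_N,v\}\ge D_N-\frac{D_N^2}{4v}.$$

It follows that $E[D_\tau]\ge v/4\ge16r^2$. So (4) yields $NW\ge E[D_\tau]/4\ge v/16$. Since $md\ge33Tk^i$,

$$W\ \ge\ \frac{md}{16v}\ \ge\ \min\Big\{\frac{\sqrt{md}}{16},\ \frac{md}{1456r^2}\Big\}\ \ge\ \frac{\Gamma(T)}{45}.$$

(ii) By Lemma 2, $G(400T)\ge\Gamma(T)/45-20r_1\sqrt T$. Now use $\Gamma(T)/\sqrt T\to\infty$. ∎

All sequences in this proof are binary. Those that exhibit the gain end with all experts tied.

## 5 FPL bounded by its Potential

We describe a perturbed leader by its expected minimum, as in [ALST14]. The second part of the next lemma adapts the conditioning argument of [HP04, Thm. 4].

**Lemma 4 (One step of FPL).** *Let the $Z^i$ be independent with continuous laws. Assume that $\inf_iZ^i$ is integrable and, if $n=\infty$, that $Z^i\to\infty$ almost surely. For bounded $s$ put $\Phi(s)=E[\min_i\{s^i+Z^i\}]$, and let $I$ be the minimizer. For $x\in[0,1]^n$ put*

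$$A=E[x^I]-\big(\Phi(s+x)-\Phi(s)\big).$$

*Then $A\ge0$. If each $Z^i$ is a continuous function of $q^i$ that decreases at rate at least $1/h^i$, then $A\le\frac12E[h^Ix^I]$.*

**Proof.** Using $I$ as a candidate in $\Phi(s+x)$ gives $A\ge0$.

Let $I_\theta$ be the minimizer at $s+\theta x$. For $\theta\in[0,1]$ the minimum is almost surely taken over finitely many affine functions of $\theta$. Hence $\Phi(s+x)-\Phi(s)=\int_0^1E[x^{I_\theta}]\,d\theta$.

Condition on all $q^j$ with $j\ne i$. Up to a null set, the event $I=i$ has the form $q^i>y$ for some $y\ge0$. If $q^i>y+\theta h^i$, then $i$ leads at $s$ by more than $\theta$, so $I_\theta=i$. Therefore

$$P[I_\theta=i]\ge e^{-\theta h^i}P[I=i]\ge(1-\theta h^i)P[I=i].$$

Multiply by $x^i$, sum over $i$ and integrate over $\theta$. ∎

Now let the perturbations $Z_t^i$ depend on time, with potentials $\Phi_t$. The master follows the minimizer $I_t$ of $s^i_{<t}+Z^i_t$. Put

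$$A_t=\ell_t-\Phi_t(s_{1:t})+\Phi_t(s_{<t}),\qquad B_t=\Phi_t(s_{<t})-\Phi_{t-1}(s_{<t}).$$

Telescoping gives

$$\ell_{1:T}=\Phi_T(s_{1:T})-\Phi_0(0)+\sum_{t=1}^T(A_t-B_t).\tag{5}$$

Let $J_t$ be the first minimizer of $s^i_{<t}+Z^i_{t-1}$. Using each minimizer as a candidate in the other minimum gives

$$E[Z_t^{I_t}-Z_{t-1}^{I_t}]\ \le\ B_t\ \le\ E[Z_t^{J_t}-Z_{t-1}^{J_t}].\tag{6}$$

We let the penalties grow fast enough for $B_t$ to pay for $A_t$. A cancellation of this kind also underlies the root-logarithmic regularizers of [NBC+21]. To keep $B_t$ small, we hold expert $i$'s learning rate nearly constant until time $r_i^4/k^i$. For $t\ge0$ define

$$\varepsilon_t^i=\frac{k^i}{\sqrt{k^it+r_i^4}},\qquad Z_t^i=\frac{k^i+(k^i-q^i)_+}{\varepsilon^i_t}-(q^i-k^i)_+\sqrt t.\tag{7}$$

**Theorem 5 (FPL bound for expert-dependent $\varepsilon^i_t$).** *Assume (2). The cumulative master given by (7) satisfies $R^i(T)\le6r_i\sqrt T$ for all $i$ and $T$. For $T\ge r_2^4$, both $W(T)$ and $G(T)$ are at most $3\Gamma(5T)$.*

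**Proof.** Write $p^i_t=\sqrt{k^it+r_i^4}$ and $\delta_t=\sqrt t-\sqrt{t-1}\ge\frac1{2\sqrt t}$. The difference $p_t^i-p^i_{t-1}=k^i/(p^i_t+p^i_{t-1})$ lies between $\frac12\varepsilon_t^i$ and $\frac12\varepsilon^i_{t-1}$. Hence

$$p^i_t-Q\sqrt t\le Z^i_t\le2p_t^i,\qquad \tfrac12\varepsilon^i_t-Q\delta_t\le Z^i_t-Z^i_{t-1}\le\varepsilon^i_{t-1}.\tag{8}$$

Lemma 4 applies for $t\ge1$ with $h^i=\varepsilon^i_t+1/\sqrt t$. Together with (6) and (8), it gives

$$0\le A_t\le\tfrac12E[\varepsilon_t^{I_t}]+\delta_t,\qquad \tfrac12E[\varepsilon^{I_t}_t]-\delta_t\le B_t\le E[\varepsilon_{t-1}^{J_t}].$$

By (5),

$$-\sum_{t=1}^TE[\varepsilon^{J_t}_{t-1}]\ \le\ \ell_{1:T}-\big(\Phi_T(s_{1:T})-\Phi_0(0)\big)\ \le\ 2\sqrt T.\tag{9}$$

*Regret.* We have $\Phi_0(0)\ge0$ and $\Phi_T(s)\le s^i+2\sqrt{k^iT}+2r_i^2$. For $T\ge r_i^2$, (9) therefore gives $R^i(T)\le6r_i\sqrt T$. For smaller $T$, use $R^i(T)\le T\le r_i\sqrt T$.

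*The sum in (9).* Let $t\le T$ and $J=J_t$. Comparison with expert 1 gives

$$r_J^2-Q\sqrt T\ \le\ Z^J_{t-1}\ \le\ T+2p^1_T\ \le\ 4T.$$

So $r_J^2>5T$ has probability at most $e^{-\sqrt T}$. All learning rates are at most 1, so these events contribute at most $Te^{-\sqrt T}\le1$ to the sum.

For an expert with $r_i^2\le5T$, the inequality $r_i^4\ge k^i$ gives

$$\varepsilon^i_{t-1}\le\min\Big\{\sqrt{\frac{k^i}t},\frac{k^i}{r_i^2}\Big\}\le\sqrt{\frac{5T}t}\,\min\Big\{\sqrt{\frac{k^i}{5T}},\frac{k^i}{r_i^2}\Big\}\le\frac{\Gamma(5T)}{\sqrt{5Tt}}.$$

The sum in (9) is thus at most $\Gamma(5T)+1$.

*Width and gain.* From (9) we get $W(T)\le\Gamma(5T)+1+2\sqrt T$. By (8), $Z_T^i\ge Z_0^i-Q\sqrt T$, so $\Phi_T(s)-\Phi_0(0)\ge s^{min}-\sqrt T$. Hence $G(T)\le\Gamma(5T)+1+\sqrt T$. Both claims follow from $\Gamma(5T)\ge\sqrt{5T}$. ∎

## 6 Combination of Bounds and Choices for $r_i$

Theorems 3 and 5 identify $\Gamma$ as the optimal width among all masters, and as the optimal gain among cumulative masters. They match up to universal factors in the value, the time and the allowances. Rapidly growing $r_i$ make $\Gamma(T)/\sqrt T$ diverge arbitrarily slowly. The order $\sqrt T$ given by (1) is never reached.

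**Corollary 6 (Optimal exponent for $r_i\propto(k^i)^\alpha$).** *Let $k^i=2\ln(i+1)$, $\alpha\ge\frac12$, $C\ge1$ and $\beta=\frac{2\alpha}{4\alpha-1}$.*

*(i) Every master with $R^i(t)\le C(k^i)^\alpha\sqrt t$ for all $i,t$ has $W(T)=\Omega(T^\beta)$. If it is cumulative, it also has $G(T)=\Omega(T^\beta)$.*

*(ii) For $C=6$, a cumulative perturbed leader meets these regret bounds with width and gain $O(T^\beta)$.*

**Proof.** Take $r_i=C(k^i)^\alpha$. As functions of $k$, the term $\sqrt{Tk}$ increases and the term $Tk^{1-2\alpha}/C^2$ does not. They agree at $k_*=(T/C^4)^{1/(4\alpha-1)}$. This point is admissible in $\Gamma$, because $C^2k_*^{2\alpha}=\sqrt{Tk_*}\le T$. Consecutive complexities differ by less than 1, so $\Gamma(T)=\Theta(\sqrt{Tk_*})=\Theta(T^\beta)$.

Part (i) follows from Theorem 3 and the monotonicity of $W$ and $G$. Part (ii) is Theorem 5 with $r_i=(k^i)^\alpha$. ∎

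**Remark.** Suppose the horizon $T$ is known, and use the original FPL with $\varepsilon_t\equiv1/\sqrt T$. Then $B_t=0$ and $0\le A_t\le\frac1{2\sqrt T}$. So (5) gives $R^i(T)\le(k^i+\frac12)\sqrt T$, $W(T)\le\frac12\sqrt T$ and $G(T)=0$. The three regimes of [HP04] compare as follows.

| Regret guarantee | Width (all masters) | Gain (cumulative masters) |
|---|---|---|
| $O(k^i\sqrt T)$ at a known horizon | $O(\sqrt T)$ | $0$ |
| $O(k^i\sqrt T)$ at all times | $\Theta(T^{2/3})$ | $\Theta(T^{2/3})$ |
| $O(\sqrt{k^iT})$ at all times | $\Theta(T)$ | $\Theta(T)$ |

## 7 Exact Constants for Uniform Weights

Let $2\le n<\infty$, and put

$$a=\limsup_{T\to\infty}\frac{\max_iR^i(T)}{\sqrt T},\qquad b=\limsup_{T\to\infty}\frac{G(T)}{\sqrt T}.$$

Let $c_n$ be half the expected maximum of $n$ independent standard normal variables. It is classical that $c_n\sim\sqrt{\frac12\ln n}$.

**Theorem 7 (Lower bound for uniform weights).** *Every cumulative master with $a<\infty$ satisfies $a^2\ge c_n^2+(a-b)_+^2$.*

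**Proof.** After a history ending in a tie, play $m$ rounds of independent fair binary losses. By the central limit theorem and boundedness of the normalized second moments, the expected increase in regret is $(c_n+o(1))\sqrt m$. By Hoeffding's inequality, the final spread exceeds $m^{2/3}$ with probability at most $2n\exp(-m^{1/3}/2)$. The increase in regret is never more than $m$.

Hence some outcome has spread at most $m^{2/3}$ and raises the regret by at least $(c_n-o(1))\sqrt m$. The $o(1)$ does not depend on the history. Call such an outcome a *hard block*. Its existence gives $a\ge c_n$, so we may assume $b<a$.

Fix $\theta\in(0,1)$. Put $T_j=\lceil\theta^{-2j}\rceil$ and $\Delta_j=T_{j+1}-T_j$. Begin with zero losses up to a large $T_{j_0}$. Between $T_j$ and $T_{j+1}$, play a hard block of length $\Delta_j-\lceil\Delta_j^{2/3}\rceil$, level the sequence, and fill up with zeros. Let $y_j\sqrt{T_{j+1}}$ be the regret at the end of that hard block. The $y_j$ are bounded, and $y:=\limsup_j y_j\le a$.

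At the end of the hard block, compare the sequence with the shortcut to the same total. By (3), the shortcut has regret $O(T_{j+1}^{1/3})$. After levelling, its regret is at least $-G(T_{j+1})$. By Lemma 2, levelling changes the regret of our sequence by the same amount. So

$$\rho_{T_{j+1}}\ge(y_j-b-o(1))\sqrt{T_{j+1}}.$$

Adding the next hard block gives

$$y_{j+1}\ge\theta(y_j-b)+c_n\sqrt{1-\theta^2}-o(1).$$

Therefore $(1-\theta)a\ge(1-\theta)y\ge c_n\sqrt{1-\theta^2}-\theta b$. Equivalently, $a\ge\theta(a-b)+c_n\sqrt{1-\theta^2}$. The supremum of the right side over $\theta$ is $\sqrt{(a-b)^2+c_n^2}$. ∎

For a matching master we put both the complexity and the perturbation under a square root. Let the $q^i$ now be independent Gumbel variables, with $P[q^i\le x]=\exp(-e^{-x})$. Define

$$g(y)=\sqrt{y/2}\quad(y\ge\tfrac12),\qquad g(y)=\tfrac y2+\tfrac14\quad(y\le\tfrac12).$$

This function is increasing, concave and $\frac12$-Lipschitz. Also $g(y)\ge\sqrt{y/2}$ for all $y\ge0$.

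**Theorem 8 (FPL bound for square-root perturbations).** *For $\kappa\ge\ln n$, the master that minimizes $s^i_{<t}+\sqrt t\,g(\kappa-q^i)$ has*

$$a\le\sqrt{\kappa/2}+1,\qquad b\le\sqrt{\kappa/2}-\sqrt{(\kappa-\ln n)/2}+\tfrac12.$$

**Proof.** Put $V^i=g(\kappa-q^i)$. Since $E[q^i]>0$, Jensen's inequality gives $E[V^i]\le\sqrt{\kappa/2}$. The variable $q=\max_iq^i-\ln n$ is again Gumbel, so $E[q_+]\le1$. Moreover,

$$\min_iV^i\ge\sqrt{(\kappa-\ln n)/2}-\tfrac12q_+.\tag{10}$$

Let $I$ minimize $u^i+V^i$, and put $\phi(u)=E[u^I+V^I]$ and $\psi(u)=E[V^I]$.

*Curvature of $\phi$.* We have $P[V^i>v]=e^{-F(v)}$ with $F(v)=\exp(g^{-1}(v)-\kappa)$. The derivative $F'$ is locally Lipschitz. The ratio $F''/F'$ equals $4v+1/v$ for $v>\frac12$ and equals 2 for $v<\frac12$. Thus $F''\le(4v_++2)F'$.

Write $F_i(z)=F(z-u^i)$ and $H=\sum_iF_i$. The joint density of $I=i$ and minimum value $z$ is $e^{-H}F_i'$. Hence $\partial_i\phi=\int e^{-H}F_i'\,dz$. Integration by parts gives $\int e^{-H}F_i''\,dz=\int e^{-H}H'F_i'\,dz$. All integrands decay at least exponentially at both ends, so we may differentiate under the integral. For $x\in[0,1]^n$ we obtain

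$$-x^\top\nabla^2\phi(u)\,x=\int e^{-H}\Big[H'\sum_i(x^i)^2F_i'-\Big(\sum_ix^iF_i'\Big)^2\Big]dz.$$

The bracket is $(H')^2$ times the variance of $x$ under the probabilities $F'_i/H'$. That variance is at most $\frac14$. Using integration by parts again, and then (10),

$$-x^\top\nabla^2\phi(u)\,x\ \le\ \tfrac14\int e^{-H}H''\,dz\ \le\ E[(V^I)_+]+\tfrac12\ \le\ \psi(u)+1.\tag{11}$$

*Continuity of $\psi$.* Let $f$ be the joint density of $V$. A change of variables gives

$$|\psi(u+h)-\psi(u)|\le\|h\|_\infty+\int\|v\|_\infty\,|f(v-h)-f(v)|\,dv.$$

The right side does not depend on $u$. It tends to 0 with $h$, because $E\|V\|_\infty<\infty$.

*Regret.* Apply (5) with $Z_t=\sqrt t\,V$. Then $\Phi_t(s)=\sqrt t\,\phi(s/\sqrt t)$ and $\Phi_0(0)=0$. Let $u_t=s_{<t}/\sqrt t$ and $\delta_t=\sqrt t-\sqrt{t-1}$. By Taylor's formula, (11) and $\psi+1\ge0$,

$$A_t\le\delta_t\big(\psi(u_t)+1+o(1)\big)$$

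uniformly over loss sequences. By (6), $B_t\ge\delta_t\psi(u_t)$. Hence $\sum_t(A_t-B_t)\le(1+o(1))\sqrt T$. Since $\Phi_T(s)\le s^i+\sqrt{T\kappa/2}$, the bound on $a$ follows.

*Gain.* Given the other perturbations, the indicator of $J_t=i$ is nonincreasing in $V^i$. Its covariance with $V^i$ is therefore nonpositive. Summing over $i$ gives $E[V^{J_t}]\le E[V^1]$, so $B_t\le\delta_t\sqrt{\kappa/2}$ by (6). From (10),

$$\Phi_T(s)\ge s^{min}+\sqrt T\Big(\sqrt{(\kappa-\ln n)/2}-\tfrac12\Big).$$

Insert these estimates and $A_t\ge0$ into (5). ∎

**Corollary 9 (Exact trade-off).** *Cumulative masters with*

$$a\le(\bar a+o(1))\sqrt{\tfrac12\ln n}\quad\text{and}\quad b\le(\bar b+o(1))\sqrt{\tfrac12\ln n}\qquad(n\to\infty)$$

*exist if and only if $\bar a\ge1$ and $\bar b\ge\bar a-\sqrt{\bar a^2-1}$.*

**Proof.** Theorem 7 gives $a\ge c_n$ and $b\ge a-\sqrt{a^2-c_n^2}$. The last expression decreases in $a$, which proves necessity. For sufficiency take $\kappa=\bar a^2\ln n$ in Theorem 8. ∎

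## 8 Self-Confident Learning Rate without Gain

We return to the original FPL, with exponential $q^i$ and arbitrary complexities. We lower the learning rate only as far as the losses already suffered permit. For a parameter $K\ge1$ let

$$\Psi_\sigma(s)=E\big[\min_i\{s^i+\sigma(k^i-q^i+K+1)\}\big].$$

Choose $\varepsilon_t=1/\sigma_t$, where $\sigma_t\ge1$ solves

$$\Psi_{\sigma_t}(s_{<t})=\Psi_1(0)+\ell_{<t}.\tag{12}$$

The rule is related to the implicit scale of NormalHedge [CFH09] and to the tuning of AdaHedge [REGK14].

**Theorem 10 (FPL bound for self-confident $\varepsilon_t$).** *Equation (12) has a unique solution in every round. For all $i$ and $T$,*

$$s^{min}_{1:T}\ \le\ \ell_{1:T}\ \le\ s^i_{1:T}+(k^i+K)\sqrt{\ell_{1:T}/K}+k^i.$$

**Proof.** Since $E[Q]\le1$, we have $\Psi_1(0)\ge K$. Superadditivity of the minimum then gives

$$\Psi_{\sigma'}(s)\ge\Psi_\sigma(s)+K(\sigma'-\sigma)\qquad(\sigma'\ge\sigma>0).$$

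Also $\Psi_\sigma(s)$ is concave, hence continuous, in $\sigma>0$. Clearly $\sigma_1=1$.

The constant $K+1$ does not affect the minimizer. If $n=\infty$, then $k^i-q^i\to\infty$ almost surely by the Borel–Cantelli lemma. So Lemma 4 applies with $h^i=1/\sigma_t$. If (12) holds at time $t$, it gives

$$0\le\Psi_1(0)+\ell_{1:t}-\Psi_{\sigma_t}(s_{1:t})\le\frac{\ell_t}{2\sigma_t}.$$

Thus $\sigma_{t+1}$ exists and is unique. With $x=\ell_t/K\le1$, it satisfies $\sigma_t\le\sigma_{t+1}\le\sigma_t+x/(2\sigma_t)$. Therefore

$$(\sigma_{t+1}-1)^2-(\sigma_t-1)^2\le x-\frac x{\sigma_t}+\frac{x^2}{4\sigma_t^2}\le x.$$

It follows that $\sigma:=\sigma_{T+1}\le1+\sqrt{\ell_{1:T}/K}$.

By (12), $\ell_{1:T}=\Psi_\sigma(s_{1:T})-\Psi_1(0)$. This is at least $s^{min}_{1:T}+\Psi_\sigma(0)-\Psi_1(0)\ge s^{min}_{1:T}$. It is at most $s^i_{1:T}+\sigma(k^i+K)-K$, which gives the upper bound. ∎

Zero gain survives the hierarchy of [HP04, Sec. 6].

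**Corollary 11 (Hierarchical FPL without gain).** *For arbitrary complexities, some master satisfies, for all $i$ and $T$,*

$$s^{min}_{1:T}\le\ell_{1:T}\le s^i_{1:T}+\big(2\sqrt{k^i}+O(\ln(k^i+2))\big)\sqrt{s^i_{1:T}}+O(k^i+1).$$

**Proof.** For each integer $K\ge1$, run Theorem 10 with parameter $K$ on the class $\{i:K-1\le k^i<K\}$, if it is nonempty. Let $\ell^K_t$ be its loss. Combine these masters by Theorem 10 with parameter 1 and complexities $2\ln(K+1)$. Then $\ell_{1:T}\ge\inf_K\ell^K_{1:T}\ge s^{min}_{1:T}$.

For nonnegative numbers, $x\le y+c\sqrt x$ implies $x\le y+c\sqrt y+c^2$. Applied to the two levels, this gives, for $i$ in class $K$,

$$\ell^K_{1:T}\le s^i_{1:T}+2\sqrt{Ks^i_{1:T}}+7K,$$

$$\ell_{1:T}\le\ell^K_{1:T}+O(\ln(K+1))\sqrt{\ell^K_{1:T}}+O(\ln^2(K+1)).$$

Substitute the first bound into the second and use $K\le k^i+1$. ∎

For $k^i=2\ln(i+1)$ this master still has linear width, by Corollary 6.

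## 9 Discussion and Open Problems

**Static and dynamic bounds.** In [HP04] an unknown horizon costs a factor $\sqrt2$ in the regret. For two-sided bounds with general weights it costs a power of $T$, whatever the algorithm: the width rises from $O(\sqrt T)$ to order $T^{2/3}$.

**General weights.** Corollary 6 applies to every anytime master with regret $O(\sqrt{k^iT})$, including the hierarchy of [HP04] and the method of [CV10]. For $k^i=2\ln(i+1)$, no loss bound for such a master in terms of the experts' totals can be accurate to $o(T)$ on all sequences.

**Equal error rates.** Following [BGLS18], serve two groups of $T$ rounds each by separate copies of a master. Suppose every expert has the same total loss on both groups. The worst-case difference between the two error rates is then exactly $W(T)/T$. Its optimal order is $T^{-1/3}$ under anytime regret $O(k^i\sqrt T)$. Under anytime regret $O(\sqrt{k^iT})$ it stays bounded away from zero.

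**Uniform weights.** The bounds of [GMM21] for anytime Hedge correspond to $(\bar a,\bar b)=(\sqrt2,1/\sqrt2)$. At the same regret, Corollary 9 lowers $\bar b$ to $\sqrt2-1$ and shows that no cumulative master does better. That $\bar a=1$ is attainable without knowing the horizon is due to Cai et al., as reported in [CD26, Remark 2.12]. Theorem 7 shows that a cumulative master attaining it has $\bar b\ge1$.

**Open problems.** Theorems 7 and 8 match only as $n\to\infty$, and the exact trade-off for fixed $n$ remains open. We also do not know how much memory beyond $t$ and $s_{<t}$ is needed to combine regret $O(\sqrt{k^iT})$ with sublinear gain.
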